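# Memoryless Control of Finitely Many Heterogeneous Linear Systems: Federated LQR without Low Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a federated linear quadratic regulator (LQR) problem in which $M$ agents, with known discrete-time dynamics of dimension $n$, must run the same memoryless, time-invariant state feedback. Existing theory takes this feedback to be linear and requires the agents to be similar. We drop linearity and ask: (i) *When does a common stabilizing policy exist?* (ii) *What is the best average cost?* (iii) *What does sharing cost under process noise?* We show that every finite family of stabilizable systems is exponentially input-to-state stabilized by one piecewise affine policy, `FedTag`, which stores the agent's identity in the agent's own state. Without noise, we find the optimal value in closed form, for distinct systems with nonzero input matrices and an initial state with a density. Our main result concerns bounded, uniformly controllable systems with at most $n$ inputs and standard Gaussian noise. For large $n$ and $2\le M\le e^{n/8}$, the worst-case excess of the best common policy over the agents' individual long-run optimal costs is $\Theta(\log(Mn))$, while those costs are of order $n$. No result assumes that the agents are close to one another.

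## 1 Introduction

Training one policy for many environments is a central idea in federated reinforcement learning and in domain randomization. Wang, Toso, Mitra and Anderson (2026) gave it a control-theoretic form, in which $M$ agents with different linear dynamics seek one policy that minimizes their average LQR cost. Their algorithm, `FedLQR`, learns a common gain when the dynamics are close. They also exhibit pairs of systems that no common gain stabilizes, and conclude that low heterogeneity is intrinsic to the problem. Later work sharpens the guarantees under low heterogeneity, or gives the controller memory.

**Motivation.** The common policy in this line of work is linear because each agent's own optimal policy is linear. That reasoning does not carry over to a shared policy. Consider two different robots that run the same stateless firmware. If the firmware keeps them in different parts of the state space, then it can tell them apart and control each one correctly. A linear gain cannot do this. It is therefore unclear which known limitations come from sharing a policy and which come from linearity. We ask three questions.

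**Q1.** *Which finite families of systems have a common memoryless stabilizing policy?*

**Q2.** *What is the optimal value of the federated LQR objective over all such policies?*

**Q3.** *Under process noise, how much does an agent lose by running the common policy instead of its own?*

**Challenges:** The policy has no clock and cannot compare consecutive states, so all it knows must be readable from the current state. It must write this information through dynamics that it has not yet identified. An agent may also start in a region reserved for another agent, and the wrong inputs it then receives must not trap it in a diverging cycle. Finally, near-optimal cost requires the identifying signal to be much smaller than the norm of the noise.

**Our Contributions:** The designer knows the list of models. The policy is never told which of them it is controlling.

- **Stability at any heterogeneity.** Every finite family of stabilizable discrete-time systems has a common static feedback that makes all closed loops exponentially input-to-state stable (Theorem 1).

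- **The optimal value without noise.** Suppose the systems are distinct, their input matrices are nonzero, and the initial state has a density. Then the infimum of the average cost has a closed form, and memory cannot lower it (Theorem 2).

- **A logarithmic price under noise.** This is our main contribution. For bounded, uniformly controllable systems (Assumption 1), standard Gaussian noise and $2\le M\le e^{n/8}$, one continuous policy brings every agent within $O(\log(Mn))$ of its own optimal long-run cost (Theorem 3). The best linear gain can lose $\Omega(n)$, or fail to stabilize.

- **A matching lower bound.** For large $n$ and the same range of $M$, some such family forces every memoryless policy to lose $\Omega(\log(Mn))$ (Theorem 4).

These results describe what a common policy can achieve. We do not give a model-free method for learning it.

## 2 Related Work

To our knowledge, neither the unconditional stabilization theorem nor the optimal costs above were known for memoryless time-invariant policies. Three lines of work are closest.

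- **Federated and domain-randomized LQR:** Fujinami et al. (2025) and Lee and Matni (2026) prove convergence to the best common linear gain under small heterogeneity. Stamouli et al. (2025) measure heterogeneity in closed loop. Fujinami et al. (2026) treat linear policies with finite memory, again under a heterogeneity bound. Zeng et al. (2026) show that linear dynamic feedback stabilizes more pairs than static gains do, but not the pair $x^+=x\pm u$.

- **Simultaneous stabilization:** Finite families can be handled with a clock (Khargonekar et al., 1985) or with adaptation (Rantzer, 2021). In continuous time, Ho-Mock-Qai and Dayawansa (1999) obtain simultaneous stability, in general not asymptotic, from continuous time-invariant feedback. They obtain asymptotic stability for linear families from time-varying feedback. Shakouri et al. (2026) show that general uncertainty sets in discrete time call for feedback that is both nonlinear and dynamic. Theorem 1 shows that for finite sets the feedback need not be dynamic. Alves Lima et al. (2026) prove that memory is unnecessary for switched systems. There the plant may change at every step, so it has no persistent identity to learn.

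- **Signaling through the plant:** Using a control action as a message goes back to Witsenhausen (1968). See Sandell and Athans (1974) for signaling at vanishing cost and Mitter and Sahai (1999) for quantization strategies. We use this idea with one static map as both sender and receiver. We also borrow the large probing inputs of Chen and Hazan (2021), the controllability condition of Cohen et al. (2018), and the passage from a stability margin to input-to-state stability of Sontag and Wang (1995).

## 3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_l$ for the $l$-th largest singular value. We let $[M]=\{1,\dots,M\}$. Logarithms are natural unless a base is shown.

## 4 Problem Setup

A *fleet* is a list of stabilizable pairs $(A_i,B_i)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, $i\in[M]$, together with cost matrices $Q,R\succ0$. A *common policy* is a Borel map $\pi:\mathbb R^n\to\mathbb R^m$. Agent $i$ evolves as

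$$x_{t+1}=A_ix_t+B_iu_t+w_t,\qquad u_t=\pi(x_t),\qquad x_0\sim\mathcal D. \tag{1}$$

The law $\mathcal D$ is the same for all agents. It has bounded support and second moment $\Sigma_0$.

**Noiseless objective:** With $w_t=0$, let

$$C_i(\pi)=\mathbb E\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t),\qquad C_{\rm avg}(\pi)=\frac1M\sum_iC_i(\pi).$$

For linear $\pi$ this is the objective of Wang et al. (2026).

**Noisy objective:** With $w_t\sim\mathcal N(0,I_n)$ independent of each other and of $x_0$, let

$$J_i(\pi)=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\sum_{t<\tau}(x_t^\top Qx_t+u_t^\top Ru_t).$$

**Single-agent setting:** Let $P_i$ be the stabilizing solution of agent $i$'s Riccati equation, and put

$$H_i=R+B_i^\top P_iB_i,\qquad K_i=H_i^{-1}B_i^\top P_iA_i,\qquad F_i=A_i-B_iK_i .$$

The policy $u=-K_ix$ attains agent $i$'s optimal costs, $C_i^*=\operatorname{tr}(P_i\Sigma_0)$ and $J_i^*=\operatorname{tr}P_i$.

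Bounds that are uniform over fleets use the next assumption, which concerns each agent separately.

**Assumption 1.** For a number $\beta\ge1$ and an integer $\kappa\ge1$, we have $m\le n$, $\beta^{-1}I\preceq Q,R\preceq\beta I$, and for every $i$,

$$\|A_i\|,\|B_i\|\le\beta,\qquad \sigma_n\big([B_i,A_iB_i,\dots,A_i^{\kappa-1}B_i]\big)\ge1/\beta .$$

## 5 Revisiting the Low Heterogeneity Requirement

Propositions 1 and 2 of Wang et al. (2026) give two scalar pairs with no common stabilizing gain. A nonlinear policy handles both.

**Proposition 1.** *The pair $x^+=\pm\alpha x+u$ with $\alpha>1$ has a common policy that drives every state to zero within two steps. So does the pair $x^+=x\pm\alpha u$ with $\alpha>0$.*

**Proof:** Set $\pi(0)=0$. For the first pair, let $\chi(x)=(-1)^{\lfloor\log_{2\alpha}|x|\rfloor}$ and $\pi(x)=-\chi(x)\alpha x$. If $\chi(x)$ equals the plant's sign, the next state is zero. Otherwise $|x|$ is multiplied by $2\alpha$, which flips $\chi$. For the second pair, use $\chi(x)=(-1)^{\lfloor\log_2|x|\rfloor}$ and $\pi(x)=-\chi(x)x/\alpha$. ∎

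The next two elementary facts limit any general theorem. The second is in the spirit of Shakouri et al. (2026).

**Proposition 2.** *(i) No continuous policy makes all trajectories of both systems $x^+=x\pm u$ converge to zero. (ii) For $\alpha\ge1$, no policy makes all trajectories of all systems $x^+=ax+u$, $|a|\le\alpha$, converge to zero.*

**Proof:** (i) A positive zero of $\pi$ is a fixed point. If there is none, $\pi$ has constant sign on $(0,\infty)$, and one of the systems has $x^+>x$ there.

(ii) Each $x\neq0$ is a fixed point for $a=1-\pi(x)/x$, so this number must lie outside $[-\alpha,\alpha]$. Then the system $a=-\alpha$ has $|x^+|>|x|$ for every $x\ne0$. ∎

A general stabilization theorem must therefore allow discontinuities, and it cannot cover all compact families.

## 6 The `FedTag` policy

In this section all $B_i\ne0$. The construction uses two integers $b\ge k\ge2$ that describe the conditioning of the fleet (Lemma 2 below). With $c$ a sufficiently large absolute integer, set

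$$N=(2bMnm)^c,\quad \Gamma=2b^2,\quad \lambda_s=\Big(1-\frac1{2b}\Big)^{\max\{s-k,0\}},\quad T=\min\{s:\lambda_s\le N^{-24}\}. \tag{2}$$

**Policy description:** The policy works in episodes of $T$ steps. An episode opens with $k$ probing inputs, so large that the initial state becomes negligible. The resulting state identifies the agent, up to an error too small to matter. The policy then guides the agent toward the origin through a sequence of small balls reserved for it. The ball that contains the state reveals the time, the scale and the identity.

Formally, a *codebook* consists of vectors $g_s^j\in\mathbb R^m$, for $0\le s<T$ and $j\in[M]$, where $g_s^j=g_s$ does not depend on $j$ when $s<k$. Define the affine laws

$$u_s^j(x)=g_s\quad(s<k),\qquad u_s^j(x)=-K_jx+\lambda_sg_s^j\quad(s\ge k),$$

and the points

$$\xi_0^j=0,\qquad y_{s+1}^{ij}=A_i\xi_s^j+B_iu_s^j(\xi_s^j),\qquad \xi_{s+1}^j=y_{s+1}^{jj}. \tag{3}$$

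Thus $\xi^j$ is agent $j$'s nominal path, and $y_{s+1}^{ij}$ is where agent $i$ lands if it is mistaken for agent $j$. For $\ell\in\mathbb Z$ and $1\le s<T$, the *cell* $\mathcal C(\ell,s,j)$ is the closed ball with center $\Gamma^\ell\xi_s^j$ and radius $\Gamma^\ell\lambda_sN^{-2}$. A nonzero state that lies in no cell is *free*. We use the codebook given by Lemma 3.

> **Algorithm 1: the stabilizing policy $\pi_0$.**
> 1. If $x=0$, return $0$.
> 2. If $x$ lies in a cell, select the cell $\mathcal C(\ell,s,j)\ni x$ with the nearest center. Return $\Gamma^\ell u_s^j(\Gamma^{-\ell}x)$.
> 3. If $x$ is free, let $\ell$ be the least integer with $|x|\le\Gamma^\ell N^{-12}$. Return $\Gamma^\ell g_0$.

Ties are always broken in favor of the smallest $j$.

**Adding process noise:** Under noise, repeating episodes is stable but expensive. Instead, we regulate each identified agent to its own set point, and we identify it again only rarely. Put

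$$S=N^5/\lambda_T,\qquad r=SN^{-12},\qquad q=N^{-402},\qquad \pi_S(x)=S\pi_0(x/S).$$

The sets $S\,\mathcal C(0,s,j)$ are the *home cells*. Given offsets $a_j\in\mathbb R^m$ from Lemma 4, define set points and *parking points* by

$$z_j=(I-F_j)^{-1}B_ja_j,\qquad p_\tau^j=z_j+SF_j^\tau\xi_T^j\quad(0\le\tau\le T).$$

> **Algorithm 2: the low-cost policy $\pi_1$.** Use the first rule that applies.
> 1. (Restart) If $|x|\le r$ and the first coordinate of $x$ has fractional part below $q$, return $Sg_0$.
> 2. If $\pi_S$ selects a home cell with indices $(s,j)$, return $\pi_S(x)+\mathbf 1_{\{s\ge k\}}a_j$.
> 3. If $|x|\le r/2$, let $p_\tau^j$ be the nearest parking point. Return $-K_jx+a_j$.
> 4. Return $\pi_S(x)$.

Both policies are deterministic. Rule 1 uses the process noise as its coin.

## 7 Background on the single-agent LQR

The first fact is the usual completion of squares in the Riccati equation.

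**Lemma 1 (Cost identity).** *For all $x,u$, with $\delta=u+K_ix$,*

$$x^\top Qx+u^\top Ru+(A_ix+B_iu)^\top P_i(A_ix+B_iu)=x^\top P_ix+\delta^\top H_i\delta .$$

The second says that agents with nearly equal impulse responses can be treated alike. Let $\mathcal R_j$ be the reachable subspace of agent $j$, and let

$$\Phi_i=[A_i^{k-1}B_i,\dots,A_iB_i,B_i],\qquad d_{ij}=\|\Phi_i-\Phi_j\|,\qquad \rho=1-1/b.$$

**Lemma 2 (Conditioning).** *If all $B_i\neq0$, there are integers $b\ge k\ge2$ such that for all $i,j$:*

*(a) $1/b\le\|B_i\|\le b$, $\|K_i\|\le b$, and $\|A_i^s\|\le b$ for $s\le k$.*

*(b) $|(A_i-A_j)y+(B_i-B_j)u|\le b\,d_{ij}(|y|+|u|)$ for all $y\in\mathcal R_j$ and all $u$.*

*(c) If $d_{ij}\le1/b$, then $\|(A_i-B_iK_j)^t\|\le b\rho^t$ for all $t\ge0$.*

*Under Assumption 1, $\mathcal R_j=\mathbb R^n$, and $k,b$ can be chosen to depend only on $\beta,\kappa$ and to satisfy also:*

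*(d) $\|H_i\|\le b$, $\|K_i-K_j\|\le b\,d_{ij}$, and $\sigma_{n'}(B_i)\ge1/b$, where $n'=\lceil n/\kappa\rceil$.*

## 8 Main results

### 8.1 Stability and the noiseless setting

The codebook must keep the cells apart. It must also prevent a misidentified agent from jumping back to an earlier cell.

**Lemma 3 (Separation).** *There is a codebook with all $|g_s^j|\le N$ such that, for all $i,j,j'\in[M]$, $1\le s\le T$ and $1\le s'<T$:*

*(S1) $\lambda_s/N\le|y_s^{ij}|\le N\lambda_s$.*

*(S2) $|y_s^{ij}-\Gamma^\ell\xi_{s'}^{j'}|\ge\max\{\lambda_s,\Gamma^\ell\lambda_{s'}\}/N$ for all $\ell\in\mathbb Z$ with $(\ell,s')\ne(0,s)$.*

*(S3) $|\xi_s^j-\xi_s^{j'}|\ge\lambda_s/N$ if $s>k$ and $j\ne j'$.*

*(S4) $|\xi_k^i-\xi_k^j|\ge d_{ij}/N$.*

*(S5) $|F_j^\tau\xi_T^j-\xi_{s'}^{j'}|\ge\lambda_{s'}/N$ for $0\le\tau\le T$.*

**Theorem 1 (Stability at any heterogeneity).** *For every fleet there are a common policy $\pi_0$ and constants $G<\infty$, $\theta\in(0,1)$ with the following property. We have $|\pi_0(x)|\le G|x|$, and for every agent, initial state and disturbance sequence,*

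$$|x_t|\le G\max\Big\{\theta^t|x_0|,\ \max_{s<t}\theta^{t-1-s}|w_s|\Big\}. \tag{4}$$

*The policy has finitely many affine pieces on each compact set that avoids the origin. Under Assumption 1, $G\le(2Mn)^C$ and $(1-\theta)^{-1}\le C\log(2Mn)$, where $C$ depends only on $\beta,\kappa$.*

**Theorem 2 (Optimal noiseless value).** *Suppose that the pairs $(A_i,B_i)$ are distinct, that all $B_i\ne0$, and that $\mathcal D$ has a density. Let $\bar K=(\sum_iH_i)^{-1}\sum_iH_iK_i$. Then*

$$\inf_\pi C_{\rm avg}(\pi)=\frac1M\sum_{i=1}^M\Big[C_i^*+\operatorname{tr}\big((K_i-\bar K)^\top H_i(K_i-\bar K)\Sigma_0\big)\Big]. \tag{5}$$

*The infimum is unchanged if the common policy may use time, memory and randomization.*

**Main Takeaways:** Theorem 1 answers Q1: stabilizability of each agent, which is clearly necessary, is also sufficient. Theorem 2 answers Q2. Heterogeneity is paid for only at time zero, when no policy can know which agent it controls. The policies behind Theorem 2 store information at infinitely fine scales, so noise destroys them. The next results show that the advantage over linear gains nevertheless survives noise.

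### 8.2 The noisy setting

Let $D=200\,b^{3/2}\sqrt{\log N}$.

**Lemma 4 (Offsets).** *Under Assumption 1, there are offsets with $|a_j|\le8b^2D\,(M(T+1)^2)^{1/n'}$ such that parking points of different agents are at distance at least $D$.*

**Theorem 3 (Upper bound).** *Under Assumption 1 with $M\ge2$, there is a continuous common policy $\pi$ such that*

$$J_i(\pi)-J_i^*\le C\,M^{3\kappa/n}\log(Mn)\qquad\text{for every }i\in[M],$$

*where $C$ depends only on $\beta,\kappa$.*

**Theorem 4 (Lower bound).** *There is an absolute constant $n_0$ with the following property. For $n\ge n_0$ and $2\le M\le e^{n/8}$, some fleet satisfies Assumption 1 with $\beta=2$ and every $\kappa\ge1$, has no common stabilizing linear gain, and obeys*

$$\frac1M\sum_i\big(J_i(\pi)-J_i^*\big)\ge\frac{\log(Mn)}{200}\qquad\text{for every common policy }\pi .$$

**Corollary 1 (The price of sharing).** *Fix $\beta\ge2$ and $\kappa\ge1$. For $n\ge n_0$ and $2\le M\le e^{n/8}$,*

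$$\sup_{\text{fleets}}\ \inf_\pi\ \frac1M\sum_i\big(J_i(\pi)-J_i^*\big)=\Theta(\log(Mn)),$$

*where the supremum is over fleets satisfying Assumption 1. The same holds with the maximum over agents in place of the average.*

**Discussion:** Since $J_i^*\ge n/\beta$, each agent's relative loss is $O(\log(Mn)/n)$. For fixed $\beta,\kappa$ it vanishes as $n\to\infty$ whenever $M=e^{o(n)}$. The term $\log M$ is the energy needed to carry the identity in the state. The term $\log n$ arises because one decoding error costs order $n$, so errors must be about as rare as $1/n$.

The gain over linear policies is not confined to large heterogeneity. Take $A_\pm=\pm\epsilon I$ with $0<\epsilon\le1$, and $B=Q=R=I$. Then $K_\pm=\pm\epsilon' I$ with $\epsilon'\ge\epsilon/2$. By Lemma 1, a stabilizing gain $K$ has excess cost at least $\|K-K_\pm\|_F^2$ on the respective system. The best common gain thus loses at least $n\epsilon^2/4$ on average, whereas the policy of Theorem 3 loses $O(\log n)$.

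## 9 Conclusions and Future Work

For finite fleets, low heterogeneity is a requirement of linear gains and not of sharing a memoryless policy. A common stabilizing policy always exists. Under Assumption 1, in the range of Corollary 1, its worst-case price under Gaussian noise is $\Theta(\log(Mn))$.

Our construction uses the models. Its transients are polynomial in $Mn$ under Assumption 1, but the exponents are large, and the long-run cost does not charge for the initial transient. It should be read as a statement of what is achievable. We leave open whether federated policy gradient methods can learn such policies, and what the exact price is when $\log M\gg n$.

## A Appendix

### A.1 Appendix Roadmap

Section A.2 proves Lemmas 2–4. Sections A.3–A.6 prove Theorems 1–4 in order. Corollary 1 follows from Theorems 3 and 4, because $M^{3\kappa/n}\le e^{3\kappa/8}$ in its range.

**Notation recap.** From (2),

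$$N^{-24}/2\le\lambda_T\le N^{-24},\qquad \log N\le T\le50b\log N.$$

We write $\mathrm{poly}$ for any quantity bounded by a fixed power of $2bMnmT$, with an exponent that does not depend on $c$. Since $T$ is logarithmic in $N$, we can fix $c$ so large that each of the finitely many such bounds used below is at most $N^{1/8}$. We absorb them into powers of $N$ without further comment. For $s\ge k$, summing a geometric series gives

$$\rho^{s-k}\le\lambda_s,\qquad \sum_{l=k}^{s-1}\rho^{s-1-l}\lambda_l\le2b\lambda_s. \tag{6}$$

### A.2 Useful Lemmas

#### A.2.1 Proof of Lemma 2

**General fleets.** Take $k=n+1$ and suppose that $d_{ij}=0$. Then $B_i=B_j$, and $A_iA_j^sB_j=A_j^{s+1}B_j$ for $s<n$. Hence $\mathcal R_i=\mathcal R_j$, and $A_i=A_j$ on this subspace. This gives (b) for the pair.

The matrix $A_i-B_iK_j$ preserves the subspace and equals the stable matrix $F_j$ on it. On the quotient it induces the uncontrollable part of $A_i$, which is stable by stabilizability. So $A_i-B_iK_j$ is stable.

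There are finitely many pairs. Thus (a)–(c) hold once $b$ is large, with $1/b$ below every nonzero $d_{ij}$.

**Under Assumption 1.** Take $k=\kappa+1$, and let $C$ denote constants depending only on $\beta,\kappa$. Steering to zero in $\kappa$ steps gives $Q\preceq P_i\preceq CI$, so $\|K_i\|,\|H_i\|\le C$. Let $L_i$ be the controllability matrix in Assumption 1. We have $\|B_i-B_j\|\le d_{ij}$ and

$$(A_i-A_j)L_j=(A_iL_i-A_jL_j)+A_i(L_j-L_i).$$

Hence $\|A_i-A_j\|\le\beta(1+\beta)d_{ij}$, which gives (b).

Let $F=A_i-B_iK_j$. The Lyapunov equation for $P_j$ gives

$$P_j=Q+K_j^\top RK_j+F^\top P_jF+E,\qquad\|E\|\le Cd_{ij}.$$

For small $d_{ij}$ this yields $F^\top P_jF\preceq P_j-Q/2$, and hence (c). Summing the equation shows that the value matrix of $K_j$ on plant $i$ is within $Cd_{ij}$ of $P_j$. So $P_i\preceq P_j+Cd_{ij}I$, and by symmetry $\|P_i-P_j\|\le Cd_{ij}$. The formula for $K_i$ then gives $\|K_i-K_j\|\le Cd_{ij}$. This last bound is trivial when $d_{ij}$ is not small.

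Finally, replace $B_i$ by its best approximation of rank at most $n'-1$. This changes $L_i$ by at most $\kappa\beta^\kappa\sigma_{n'}(B_i)$ and leaves it with rank below $n$. Therefore $\sigma_{n'}(B_i)\ge1/(\kappa\beta^{\kappa+1})$. This completes (a) and (d). ∎

#### A.2.2 Proof of Lemma 3

Draw $g_0,\dots,g_{k-1}$ and the $g_s^j$ with $s\ge k$ independently from $\mathcal N(0,I_m)$. Every vector $Y$ in (S1)–(S5) is linear in these draws. Suppose one draw, or one group of draws, has coefficient matrix $L$ in $Y$. Conditioning on the other draws and projecting on a top singular vector of $L$ gives

$$\mathbb P(|Y|<t\|L\|)\le t. \tag{7}$$

Put $N_1=N^{1/4}$. By Markov's inequality, with probability at least $9/10$ all draws have norm at most $\sqrt{10MTm}$. On this event, Lemma 2 and (6) give $|y_s^{ij}|\le\mathrm{poly}\cdot\lambda_s\le N_1\lambda_s$.

**(S1).** The coefficient of $g_{s-1}^j$ in $y_s^{ij}$ is $\lambda_{s-1}B_i$. By (7), $|y_s^{ij}|\ge\lambda_s/N_1$ fails with probability at most $b/N_1$. We use (S1) below in this stronger form, with $N_1$ in place of $N$.

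**(S2).** If $\lambda_s$ and $\Gamma^\ell\lambda_{s'}$ differ by a factor of at least $2N_1^2$, the claim follows from the stronger (S1). This leaves $O(\log N)$ values of $\ell$. For each of them there is a coefficient of norm at least $\min\{\lambda_s,\Gamma^\ell\lambda_{s'}\}/(2b)$:

- If $s>s'$, the coefficient of $g_{s-1}^j$ is $\lambda_{s-1}B_i$.
- If $s<s'$, the coefficient of $g_{s'-1}^{j'}$ is $-\Gamma^\ell\lambda_{s'-1}B_{j'}$.
- If $s=s'$ and $\ell\ne0$, the coefficient of $g_{s-1}^j$ is $\lambda_{s-1}B_i$ or $\lambda_{s-1}(B_i-\Gamma^\ell B_{j'})$. Since $\Gamma=2b^2$, we have $\|B_i-\Gamma^\ell B_{j'}\|\ge1/(2b)$.

By (7), each remaining case fails with probability at most $4bN_1^2/N$.

**(S3) and (S4).** In (S3), the coefficient of $g_{s-1}^j$ is $\lambda_{s-1}B_j$. In (S4), the coefficient of $(g_0,\dots,g_{k-1})$ is $\Phi_i-\Phi_j$. Apply (7).

**(S5).** If $s'\le k$, then $|\xi_{s'}^{j'}|\ge1/N_1$ while $|F_j^\tau\xi_T^j|\le bN_1\lambda_T$, and the claim follows. If $s'>k$, the coefficient of $g_{s'-1}^{j'}$ is $-\lambda_{s'-1}B_{j'}$ when $j'\ne j$. When $j'=j$ it is $\lambda_{s'-1}(F_j^{T+\tau-s'}-I)B_j$. For $l\ge1$, Lemma 2(c) gives $\|(I-F_j^l)^{-1}\|\le b^2$. So both coefficients have norm at least $\lambda_{s'}/b^3$, and (7) applies.

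The total failure probability is at most $1/10+\mathrm{poly}/N_1<1$. ∎

#### A.2.3 Proof of Lemma 4

Choose $a_1,a_2,\dots$ in turn, with $a_j$ in the span of the top $n'$ right singular vectors of $B_j$. On this span, $|(I-F_j)^{-1}B_ja|\ge|a|/(2b^2)$. There are at most $M(T+1)^2$ constraints against earlier parking points. Each excludes a set of diameter at most $4b^2D$. By a comparison of volumes, these sets cannot cover the $n'$-dimensional ball of the stated radius. ∎

### A.3 Proof of Theorem 1

**Outline:** Lemma 5 shows that every agent soon reaches a free state. Lemma 6 shows that an episode started there runs to completion. Lemma 7 combines them into a stability margin.

An agent with $B_i=0$ is stable and unaffected by the input. We discard such agents, and at the end enlarge $G$ and $\theta$ to cover them.

By (S2), cells with different $(\ell,s)$ are disjoint. By (S3), so are cells with $s>k$ and different $j$. By (S1),

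$$\Gamma^\ell\lambda_s/(2N)\le|x|\le2N\Gamma^\ell\lambda_s\qquad\text{on }\mathcal C(\ell,s,j). \tag{8}$$

Hence only finitely many cells meet a compact set that avoids the origin, and

$$|\pi_0(x)|\le\Gamma N^{13}|x|,\qquad|A_ix+B_i\pi_0(x)|\le N^{14}|x|. \tag{9}$$

Also $\pi_0(\Gamma x)=\Gamma\pi_0(x)$, so we may always rescale to $\ell=0$.

**Lemma 5 (No loops).** *Let $\pi_0$ select $\mathcal C(0,s,j)$ at $x$, and let $|w|\le N^{-14}|x|$. For every $i$, the state $x'=A_ix+B_i\pi_0(x)+w$ is free or lies in a cell $\mathcal C(0,s+1,\cdot)$. Moreover, $|x'|\le2N\lambda_{s+1}$.*

**Proof:** By (3) and (8),

$$|x'-y_{s+1}^{ij}|\le(b+b^2)\lambda_sN^{-2}+2\lambda_sN^{-13}\le\lambda_{s+1}/(3N).$$

Now apply (S1) and (S2). ∎

**Lemma 6 (Tracking).** *Let agent $i$ start with $|x_0|\le N^{-12}$, apply $u_0=g_0$, and then follow $\pi_0$. Suppose that $|w_s|\le\min\{N^{-12},N^{-3}\lambda_s\}$ for $s<T$. Then $x_s\in\mathcal C(0,s,i)$ for $1\le s<k$. There is also an index $j$ such that $\pi_0$ selects $\mathcal C(0,s,j)$ at each time $k\le s<T$, and*

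$$d_{ij}\le N^{-10},\qquad|x_k-\xi_k^j|\le N^{-11},\qquad|x_T-\xi_T^j|\le\lambda_TN^{-2}.$$

**Proof:** By induction, the first $k$ inputs are $g_0,\dots,g_{k-1}$, and for $s\le k$,

$$|x_s-\xi_s^i|\le b(k+1)N^{-12}\le N^{-11}/2 .$$

The center $\xi_k^j$ selected at time $k$ is at least as close to $x_k$ as $\xi_k^i$ is. So (S4) gives $d_{ij}\le N^{-10}$.

Let $e_s=x_s-\xi_s^j$. While the laws $u_s^j$ are in use,

$$e_{s+1}=(A_i-B_iK_j)e_s+\mu_s+w_s,\qquad\mu_s=(A_i-A_j)\xi_s^j+(B_i-B_j)u_s^j(\xi_s^j).$$

Since $\xi_s^j\in\mathcal R_j$, Lemma 2(b) gives $|\mu_s|\le b(b+2)N^{-9}\lambda_s$. By Lemma 2(c) and (6),

$$|e_s|\le\big[bN^{-11}+2b^2\big(b(b+2)N^{-9}+N^{-3}\big)\big]\lambda_s\le\lambda_sN^{-2}.$$

So $x_s\in\mathcal C(0,s,j)$ when $s<T$, and the induction continues up to $s=T$. ∎

**Lemma 7 (Stability margin).** *Let $\theta=2^{-1/T}$. If an agent follows $\pi_0$ and $|w_s|\le N^{-14}|x_s|$ for all $s<t$, then $|x_t|\le N^{16}\theta^t|x_0|$.*

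**Proof:** The case $x_0=0$ is trivial. If $x_0$ lies in a cell, Lemma 5 shows that the state becomes free within $T$ steps. By (8), its norm up to that time is at most $4N^2|x_0|$.

Now start from a free state $x$, rescaled so that $N^{-12}/\Gamma<|x|\le N^{-12}$. By induction and (8), the disturbance at step $s$ of the episode is at most $2N^{-13}\lambda_s$, so Lemma 6 applies. During the episode the norm is at most $2N\le2\Gamma N^{13}|x|$. After $T$ steps the state is free, by (S1) and (S2), and its norm is at most $2N\lambda_T\le|x|/2$.

At least $t/T-2$ episodes are complete by time $t$. Hence $|x_t|\le32\Gamma N^{15}\theta^t|x_0|$. ∎

To prove (4), let $s<t$ be the last time with $|w_s|>N^{-14}|x_s|$. If there is none, use Lemma 7 directly. Otherwise (9) gives $|x_{s+1}|\le(N^{28}+1)|w_s|$, and we apply Lemma 7 from time $s+1$. Thus (4) holds with $G=N^{45}$ and $(1-\theta)^{-1}\le2T$. Under Assumption 1, $b$ depends only on $\beta,\kappa$, and $m\le n$. The stated bounds on $G$ and $\theta$ follow. ∎

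### A.4 Proof of Theorem 2

**Lower bound.** Under any common policy, even one with memory or randomization, $(x_0,u_0)$ has the same law for all agents. Agent $i$'s cost from time 1 onward is at least $x_1^\top P_ix_1$. By Lemma 1,

$$C_i\ge C_i^*+\mathbb E\,(u_0+K_ix_0)^\top H_i(u_0+K_ix_0).$$

The average over $i$ is minimized by $u_0=-\bar Kx_0$, which gives the right side of (5).

**Separating the agents in one step.** Choose generic unit vectors $e\in\mathbb R^n$ and $v\in\mathbb R^m$, and put $\omega_i=e^\top B_iv$. Then all $\omega_i\ne0$. Moreover, $\omega_i\ne\omega_j$ when $B_i\ne B_j$, and $e^\top(A_i-A_j)\ne0$ when $A_i\ne A_j$.

For a bounded Borel function $f:\mathbb R^n\to\mathbb R$, let $\nu_i^f$ be the law of

$$Y_i^f(x)=(A_i-B_i\bar K)x+f(x)B_iv,\qquad x\sim\mathcal D,$$

and let $\nu_0^f=\mathcal D$. We claim that $\nu_0^f,\dots,\nu_M^f$ are mutually singular for a dense set of $f$ in the supremum norm.

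Fix $i\ge1$, $j\ne i$ and an integer $l\ge1$. Let $\mathcal U_{ijl}$ be the set of $f$ for which there are disjoint compact sets of $\nu_i^f$-mass and $\nu_j^f$-mass, respectively, greater than $1-1/l$. This set is open, because the compact sets can be enlarged slightly.

To see that it is dense, fix $f$ and $h>0$, and write $\zeta_i=e^\top Y_i^f$. For $\alpha\in[0,h)$, define $s(x)$ by

$$\omega_is(x)\in[0,h),\qquad\zeta_i(x)+\omega_is(x)\in\alpha+h\mathbb Z .$$

Then $\nu_i^{f+s}$ is carried by $\Lambda=\{y:e^\top y\in\alpha+h\mathbb Z\}$, which is $\mathcal D$-null. For $j\ge1$, the point $Y_j^{f+s}(x)$ lies in $\Lambda$ exactly when

$$\zeta_j(x)-\zeta_i(x)+(\omega_j-\omega_i)s(x)\in h\mathbb Z .$$

- If $B_i=B_j$, the left side is $e^\top(A_j-A_i)x$. This has a density, so the event has probability zero.
- If $B_i\ne B_j$, then for each $x$ the event holds for only countably many $\alpha$. By Fubini's theorem, it has probability zero for almost every $\alpha$.

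By inner regularity, $f+s\in\mathcal U_{ijl}$ for such $\alpha$. Since $|s|\le h/|\omega_i|$, the set $\mathcal U_{ijl}$ is dense. The claim now follows from Baire's theorem.

**Keeping them separated.** Fix $\eta>0$. Choose such an $f$ with $|f|\le\eta$, and disjoint Borel sets $X_j$ carrying $\nu_j^f$ for $0\le j\le M$. For $j\in[M]$, choose $\alpha_j$ in distinct cosets of $\mathbb Q$ so that

$$\Lambda_j=\{y:e^\top y\in\alpha_j+\mathbb Q\}$$

is null for all these measures. This excludes only countably many cosets. The sets $V_j=\Lambda_j\cup(X_j\setminus\bigcup_l\Lambda_l)$ are then disjoint and $\mathcal D$-null, and $\nu_j^f(V_j)=1$.

Set $\pi(0)=0$. For nonzero $x\in V_j$, set $\pi(x)=-K_jx+sv$, where $|s|\le\eta|x|$ and $F_jx+sB_jv\in\Lambda_j$. Taking the first suitable rational in a fixed enumeration makes this choice Borel. Elsewhere, set $\pi(x)=-\bar Kx+f(x)v$.

Almost surely, agent $j$ enters $V_j$ at time 1 and stays in $V_j\cup\{0\}$. Its errors $\delta_t=u_t+K_jx_t$ satisfy

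$$\delta_0=(K_j-\bar K)x_0+f(x_0)v,\qquad|\delta_t|\le\eta|x_t|\quad(t\ge1).$$

Since $F_j$ is stable, the state decays geometrically, uniformly for small $\eta$. Summing Lemma 1 gives $C_j(\pi)=C_j^*+\mathbb E\sum_t\delta_t^\top H_j\delta_t$. Letting $\eta\to0$ proves (5). ∎

### A.5 Proof of Theorem 3

**Outline:** We first bound fourth moments by a power of $N$. We then show that, at any late time, the agent is correctly parked outside an event of much smaller probability.

Recall that $N^{29}\le S\le2N^{29}$ and $N^{17}\le r\le2N^{17}$. By Lemma 4, $|a_j|$ and $|z_j|$ are $\mathrm{poly}$. The bounds (4) and (9) and Lemma 7 are scale invariant, so they hold for $\pi_S$. From Algorithm 2,

$$|\pi_1(x)-\pi_S(x)|\le N^{32},\qquad|\pi_1(x)|\le N^{14}|x|+N^{32}.$$

By Lusin's theorem, there is an open set $\mathcal E$ with $\int_{\mathcal E}(1+|x|)^4dx\le N^{-1000}$ such that the restriction of $\pi_1$ to its complement is continuous. Tietze's theorem and radial truncation give a continuous $\pi$ that equals $\pi_1$ off $\mathcal E$ and obeys the same growth bound. Fix an agent $i$ running $\pi$, and let $\delta_t=u_t+K_ix_t$.

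**Step 1: Moments.** The closed loop is that of $\pi_S$, with a disturbance of norm at most

$$|w_t|+bN^{32}+2bN^{32}(1+|x_t|)\mathbf 1_{\mathcal E}(x_t).$$

For $t\ge1$, the state $x_t$ has density at most 1, so this disturbance has $L^4$ norm at most $N^{33}$. At $t=0$ its $L^4$ norm is finite. Bounding the maximum in (4) by a sum, we get, for all large $t$,

$$\|x_t\|_{L^4}\le N^{80},\qquad\|\delta_t\|_{L^4}\le N^{100}. \tag{10}$$

**Step 2: A good event.** Fix a large $t$, and put $W=N^{405}$ and $t_-=t-W$. Call $s$ a *restart time* if $x_s$ meets the condition of rule 1. Consider four events.

- **(E1)** $|x_{t_-}|\le N^{200}$, and $|w_s|\le N$ and $x_s\notin\mathcal E$ for all $s\in[t_-,t]$.
- **(E2)** There is no restart time in $[t-T,t]$.
- **(E3)** There is a restart time in $[t_-,t-T)$.
- **(E4)** We have $e^\top\sum_{l=s'}^{s-1}(A_i-B_iK_j)^{s-1-l}w_l\le D/4$ whenever $t_-\le s'<s\le t$, $d_{ij}\le1/b$, and $e$ is the unit vector from one parking point toward another.

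By (10), Gaussian tails and the density bound, (E1) fails with probability at most $2N^{-480}$.

Each time is a restart time with probability at most $2q$. So (E2) fails with probability at most $2q(T+1)\le N^{-401}$.

The event (E4) involves at most $N^{811}$ centered Gaussian variables, each of variance at most $b^3$. Each exceeds $D/4$ with probability at most $e^{-D^2/(32b^3)}=N^{-1250}$.

Now suppose that (E1) holds and (E3) fails, and consider times in $[t_-,t-T)$. When $|x_s|>r/2$, the agent follows $\pi_S$ with a total disturbance of at most $2N\le N^{-14}|x_s|$. By Lemma 7, from any state of norm at most $N^{200}$ it reaches $\{|x|\le r/2\}$ within $\mathrm{poly}\le N-2$ steps. From that ball, the next state again has norm at most $N^{200}$.

So every block of $N$ consecutive times contains a visit to the ball. At a visit, the conditional mean $\bar x_s=x_s-w_{s-1}$ has norm at most $3r/4$. There are thus at least $W/(2N)$ times in $(t_-,t-T)$ with $|\bar x_s|\le3r/4$.

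The condition $|\bar x_s|\le3r/4$ is known at time $s-1$. When it holds, $s$ is a restart time with conditional probability at least $q/5$. Indeed, with probability at least $0.48q$, the first noise coordinate lies in $[-1,1]$ and gives the required fractional part. Independently, the other coordinates have norm at most $N$ with probability at least $1/2$.

The probability that the first $W/(2N)$ such times all occur and all miss is at most $(1-q/5)^{W/(2N)}\le e^{-N^2/10}$. Altogether, (E1)–(E4) hold with probability at least $1-N^{-400}$.

**Step 3: On the good event the agent is correctly parked.** Count time from the last restart before $t$. Then $|x_0|\le SN^{-12}$, $u_0=Sg_0$ and $t>T$.

Treat the offset in rule 2 as part of the disturbance. The total disturbance is at most $2N\le S\min\{N^{-12},N^{-3}\lambda_s\}$ for $s<T$. By Lemma 6, scaled by $S$, and induction on time, the state stays in home cells at times $1,\dots,T-1$. There is an index $j$ with $d_{ij}\le N^{-10}$ such that

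$$u_s=-K_jx_s+S\lambda_sg_s^j+a_j \tag{11}$$

for $k\le s<T$. For $s\ge T$, put $g_s^j=0$ and $\xi_s^j=F_j^{s-T}\xi_T^j$. We show by induction that (11) persists up to time $t$.

The sequence $\zeta_s=S\xi_s^j+z_j$ is a trajectory of plant $j$ under (11). Let $F=A_i-B_iK_j$. If (11) has been used from time $k$ until just before time $s$, then

$$x_s=\zeta_s+h_s+\nu_s,\qquad\nu_s=\sum_{l=k}^{s-1}F^{s-1-l}w_l,\qquad h_{l+1}=Fh_l+\mu_l .$$

Here $|h_k|\le SN^{-11}+N$, and $\mu_l$ is the model mismatch along $\zeta$. By Lemma 2(b), $|\mu_l|\le N^{-8}(S\lambda_l+1)$. For $s\ge T$ we have $S\lambda_s\le N^5$, so (6) gives

$$|h_s|\le b\lambda_s(SN^{-11}+N)+2b^2N^{-8}(S\lambda_s+1)\le1 .$$

Let $\tau=\min\{s-T,T\}$ and $p=p_\tau^j$. Then $|\zeta_s-p|\le2b\rho^TN^6\le1$, and hence

$$|x_s-p-\nu_s|\le2. \tag{12}$$

Since $|\nu_s|\le b^2N$, the state $x_s$ is within $N^2$ of $SF_j^\tau\xi_T^j$. By (S5), that point is at distance at least $N^4/2$ from every home cell. Also $|x_s|\le N^7\le r/2$. So rule 3 applies.

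Let $p'$ be a parking point of another agent, and let $e=(p'-p)/|p'-p|$. By (E4), (12) and Lemma 4,

$$e^\top(x_s-p)\le D/4+2<|p'-p|/2 .$$

Thus $x_s$ is closer to $p$ than to $p'$. Rule 3 therefore selects $j$, and (11) holds at time $s$.

At time $t$ we obtain $\delta_t=(K_i-K_j)x_t+a_j$. By Lemma 2(d), $|\delta_t|\le bN^{-10}N^7+|a_j|\le1+|a_j|$.

**Step 4: The cost.** By (10) and the Cauchy–Schwarz inequality, the complement of the good event contributes at most $N^{200}N^{-200}=1$ to $\mathbb E|\delta_t|^2$. Summing Lemma 1 and using Lemma 4,

$$J_i(\pi)-J_i^*\le b\limsup_t\mathbb E|\delta_t|^2\le C\,(M(T+1)^2)^{2/n'}\log N .$$

Both $\log N$ and $T$ are at most $C\log(Mn)$, so $(T+1)^2\le C\sqrt M\,n$. Finally, $2/n'\le2\kappa/n$, and $(Cn)^{2\kappa/n}$ is bounded in $n$. This gives the stated bound. ∎

### A.6 Proof of Theorem 4

**Outline:** A low-cost policy must decode the agent's identity reliably from a noisy state. It must also leave the state close to a Gaussian vector whose law is the same for all agents. We show that these two demands conflict.

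**The fleet.** By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. A greedy choice therefore gives diagonal sign matrices $U_1=I$, $U_2=-I$, $U_3,\dots,U_M$ that pairwise differ in at least $n/4$ entries. Let $A_i=2U_i$ and $B_i=Q=R=I$.

Assumption 1 holds. No gain $K$ stabilizes agents 1 and 2 together, because the traces of $2I-K$ and $-2I-K$ differ by $4n$. With $\varphi=(1+\sqrt5)/2$, the Riccati equation gives

$$P_i=(2+\sqrt5)I,\qquad H_i\succeq5I,\qquad K_i=\varphi U_i,\qquad F_i=(2-\varphi)U_i .$$

Fix $\pi$ with finite costs. Let $\Delta$ be the larger of 1 and its average excess cost.

**Step 1: The state is nearly Gaussian.** Since $J_i(\pi)<\infty$, the moment $\mathbb E|x_\tau|^2$ is bounded along a subsequence of horizons $\tau$. Along it, with $\delta_t=u_t+K_ix_t$, Lemma 1 gives

$$\frac5\tau\sum_{t<\tau}\mathbb E|\delta_t|^2\le J_i(\pi)-J_i^*+o(1).$$

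In particular, every excess cost is nonnegative. Call an agent *good* if its excess is at most $2\Delta$. More than $M/2$ agents are good, and so at least two are. For a good agent, write

$$x_{t+1}=Y_t+e_t+w_t,\qquad Y_t=\sum_{s<t}F_i^{t-s}w_s,\qquad e_t=F_i^{t+1}x_0+\sum_{s\le t}F_i^{t-s}\delta_s .$$

The law of $Y_t$ converges in total variation to an isotropic Gaussian $\mathcal G$ that does not depend on $i$. We have $(1-\|F_i\|)^{-2}=\varphi^2$ and $\frac25(1+\varphi^2)<2$. Young's convolution inequality thus gives arbitrarily large $t$ with

$$\mathbb E|e_t|^2+\mathbb E|\delta_{t+1}|^2\le2\Delta. \tag{13}$$

**Step 2: The policy is a decoder.** Define

$$V_i=\{x:\ |\pi(x)+K_ix|<\sqrt n/4,\ \text{ and }|(K_i-K_j)x|\ge\sqrt n/2\text{ for all }j\ne i\}.$$

These sets are disjoint by the triangle inequality.

Let $\mathcal I$ be the set of coordinates where $U_i$ and $U_j$ differ. The second condition can fail for $j$ only if $|x_{\mathcal I}|^2\le|\mathcal I|/10$. For any $y$ and standard Gaussian $w$,

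$$\mathbb E\,e^{-4.5|(y+w)_{\mathcal I}|^2}\le10^{-|\mathcal I|/2}.$$

So this failure has probability at most $2^{-|\mathcal I|}\le2^{-n/4}$. With (13), for large $n$,

$$\mathbb P(x_{t+1}\notin V_i)\le32\Delta/n+M2^{-n/4}\le33\Delta/n. \tag{14}$$

**Step 3: Reliable decoding needs a large displacement.** Let $p=330\Delta/n$. If $p>1/2$, then $\Delta>n/660\ge\log(Mn)/200$ for large $n$. So assume that $p\le1/2$.

Let $\Psi$ be the standard normal distribution function, and set

$$\psi_i(y)=\Psi^{-1}\big(\mathbb P(y+w\in V_i)\big).$$

By the Neyman–Pearson lemma, among sets of given mass under $\mathcal N(y,I)$, a half-space has the least mass under $\mathcal N(y',I)$. Hence $\psi_i(y')\ge\psi_i(y)-|y-y'|$. This is the inequality behind randomized smoothing (Cohen et al., 2019).

Apply Markov's inequality to (14) and to (13). Each of the events

$$\psi_i(Y_t+e_t)\ge\Psi^{-1}(1-p),\qquad|e_t|\le\sqrt{20\Delta}$$

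has probability at least $9/10$. Letting $t\to\infty$ along the times in (13), we get, for every good agent,

$$\mathcal G\big\{y:\psi_i(y)\ge\Psi^{-1}(1-p)-\sqrt{20\Delta}\big\}\ge4/5 .$$

By averaging, some point $y$ lies in at least $M'=\max\{2,2M/5\}$ of these sets. Since the $V_i$ are disjoint, $\sum_i\Psi(\psi_i(y))\le1$. Therefore

$$\sqrt{20\Delta}\ge\Psi^{-1}(1-p)+\Psi^{-1}(1-1/M').$$

Both terms on the right are nonnegative, and $1-\Psi(z)\ge e^{-z^2}/4$ for $z\ge0$. Squaring gives

$$20\Delta\ge\log\frac n{1320\Delta}+\log\frac M{10},$$

and hence $21\Delta\ge\log(Mn)-10$.

In both cases, $\Delta\ge\log(Mn)/200>1$ once $n\ge n_0$. So $\Delta$ equals the average excess cost, and the theorem follows. ∎
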